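# Federated Learning via Crossing Tours: Optimal Training Time with a Single Transporter

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the clients of a Federated Learning (FL) system can be reached only by mobile transporters, training time is governed by travel. Existing schemes repeat fixed tours through all $N$ clients, and in a planar region such a tour can be of order $\sqrt N$ times the diameter. We show that this factor can be removed from the cost of a round. Our framework, CrossTour, places every client on two tours, flies a few tours at random in each round, and combines the uploads so that two sampling errors multiply. For any placement in a disc of radius $r$, one transporter finds an $\epsilon$-stationary point of an $L$-smooth loss with initial gap $F$ in time $O(r(\sqrt N+LF/\epsilon^2))$. We also prove a lower bound for adaptive randomized algorithms and routes, in terms of a cut-packing number $\Pi$ of the distance matrix. For small $\epsilon$, the optimal training time is $\Theta(\Pi LF/\epsilon^2)$, with universal constants, for every placement in the plane or on a tree. For strongly convex losses, an accelerated version is optimal within $O(\sqrt{\log N})$. Arbitrary metrics cost one further logarithm.

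## I. Introduction

Federated Learning (FL) trains a common model on data that stays with the clients [3]. Its cost is usually counted in communication rounds, which presumes a network that reaches every client. In applications such as remote sensing, no such network exists. Bian, Shen and Xu [1], [2] therefore proposed FedEx, in which mobile transporters carry the models. They divide the clients among fixed tours, bound the convergence error in terms of the round-trip times, and minimize that bound heuristically.

This shows that FL can work without direct communication, but not how much time it must lose. Optimal rates are known when the communication links are given [4], [5], and token algorithms move a model along a random walk on a given graph [6], [7]. With transporters, however, the route is part of the algorithm. Variance-reduced methods [8]–[10] essentially minimize the number of client visits [8], [11], [12], but ignore the distance between them. For $N$ clients spread over a unit square, a full tour has length of order $\sqrt N$, and a tour through the usual batch of $\sqrt N$ random clients still has length of order $N^{1/4}$.

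In this paper, we show that a flight of *constant* length per round suffices. There are three difficulties. First, a short flight meets nearby clients, whose data may be strongly correlated. Second, most gradients are stale on many time scales, and the errors from these scales must not accumulate. Third, the routes must be short for irregular placements as well as for grids. Our contributions are as follows.

- We propose CrossTour, with a non-convex version, CrossTour-GD, and an accelerated version, CrossTour-Acc. The first needs the same order of rounds as gradient descent with exact gradients.
- We prove a lower bound on training time for every distance matrix. It covers adaptive routes and randomized algorithms, with no span restriction.
- We solve the resulting client assignment and route design problem within a constant factor in the plane and on trees. This determines the optimal non-convex training time for each such placement (Theorem 5).
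- On a planar grid, we show that in the non-convex case one transporter is within a constant factor of an unlimited fleet, whereas fixed routes need $\Omega(\sqrt N)$ transporters to keep up.

## II. Problem Formulation

There are $N\ge2$ clients, with symmetric travel times $D_{ij}$ that obey the triangle inequality. Starting from $x^0=0$, they minimize
$$f(x)=\frac1N\sum_{i=1}^N f_i(x),\qquad x\in\mathbb R^d,\qquad f(0)-f^*\le F,$$
where $f^*=\inf f$. The goal is $\|\nabla f(x)\|\le\epsilon$ in the non-convex case and $f(x)-f^*\le\epsilon$ in the strongly convex case. Section IV-B specifies the two function classes.

We study the regime in which travel dominates computation. A transporter at client $i$ may query $f_i(x)$ and $\nabla f_i(x)$ exactly, at points of its choice, and only travel is charged. Local training between visits is covered, since it can be postponed to the next visit. There is one transporter unless stated otherwise.

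An algorithm may start anywhere and compute on board. It may choose its route, queries and output as arbitrary measurable functions of a random seed and past answers. We require only that some finite $Q$, independent of $d$, bound the number of queries and the norms of the queries and output. No time bound below depends on $Q$. The *optimal training time* $\mathcal T$ is the infimum of the travel budgets with which some algorithm succeeds with probability at least $1/2$ on every instance of the class, in every dimension.

Our own tours start and end at a *hub*, where the server is placed. If the server must be elsewhere, the transporter does its arithmetic, at the cost of one extra round trip in total.

## III. CrossTour: FL via Crossing Tours

A *crossing plan* consists of two partitions of the clients, into *rows* and into *columns*, such that a row and a column share at most one client. Let $R(i)$ and $C(i)$ be the row and column of client $i$. Each row or column $S$ has its own tour from the hub, with round-trip time $\Delta_S$. The cost of the plan is
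$$\Gamma=\frac1{\sqrt N}\sum_S\Delta_S .$$

Put $J=\lceil\log_2\sqrt N\rceil$ and $n=2^J$, and let $x^t=x^0$ for $t<0$. Round $t=0,1,\dots$ proceeds as follows.

- Each row and each column is selected independently with probability $1/\sqrt N$, and the selected tours are flown.
- If $n$ divides $t$, the transporter also makes a *sweep* through all rows.
- Each visited client uploads its gradients at the $O(\log N)$ models with indices $2^j(\lfloor t/2^j\rfloor-k)$, where $0\le j\le J$ and $0\le k\le4$.
- The server forms an estimate $g^t$ of $\nabla f(x^t)$ and computes $x^{t+1}$.

The selected tours take expected time $\Gamma$, and a sweep takes at most $\sqrt N\,\Gamma$. Hence
$$\mathbb E[\text{time of }T\text{ rounds}]\le\Gamma(2T+\sqrt N).\tag{1}$$

To define $g^t$, let $v^t=(\nabla f_i(x^t))_{i\le N}$, with norm $\|v\|_N^2=\frac1N\sum_i\|v_i\|^2$. For a set $I$ of rounds, let
$$\xi_S^I=1-\frac{\sqrt N}{|I|}\,\#\{s\in I: S\text{ is selected in round }s\}.$$
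At the end of round $t$, the latest completed dyadic block of $2^j$ rounds is
$$B_j=\{a_j,\dots,a_j+2^j-1\},\qquad a_j=2^j\lfloor(t+1)/2^j\rfloor-2^j.$$
Note that $a_0=t$, $\ 0\le t-a_j<2^{j+1}$, and $a_j-a_{j+1}\in\{2^j,2^{j+1}\}$. Each value of $a_j$ is used for at most $2^j$ rounds.

Both algorithms choose a prediction $P^j$ of $v^t$ from the models up to $x^{a_j}$, with $P^0=v^t$, and a set of rounds $I_j$. With $h^j=P^j-P^{j+1}$, they set
$$g^t=\frac1N\sum_iP_i^J+\sum_{j<J}\frac1N\sum_i\Big(1-\xi_{R(i)}^{I_j}\,\xi_{C(i)}^{B_j}\Big)h_i^j.\tag{2}$$
Levels with $a_j\le0$ have $h^j=0$ and are omitted. Nested reference points were used in [13], and the weight $1-\xi\xi'$ is a random analogue of the Boolean sum in blending interpolation [14].

### A. CrossTour-GD

For non-convex losses, we predict by linear extrapolation:
$$P^j=v^{a_j}+\frac{t-a_j}{2^j}\big(v^{a_j}-v^{a_j-2^j}\big),\qquad I_j=B_j,\qquad x^{t+1}=x^t-\eta g^t.$$

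### B. CrossTour-Acc

For convex losses, we take $P^j=v^{a_j}$ and $I_j=\{t\}$. Let $\mathcal J_t=\{0\le j<J:2^j\text{ divides }t\}$. Starting from $y^1=x^0$, set, for $t\ge1$,
$$z^t=y^t-\eta g^{t-1},\qquad x^t=\frac{\theta z^t+\sum_{j\in\mathcal J_t}x^{t-2^j}}{\theta+|\mathcal J_t|},\qquad y^{t+1}=y^t-\eta g^t.\tag{3}$$
A *stage* returns $\bar x=\frac1T\sum_{t=1}^Tx^t$, and the next stage restarts from $\bar x$. The update combines an optimistic step [15] with a multiscale form of Katyusha's negative momentum [10].

In both versions, the server can evaluate (2). The sweeps supply $P^J$. The weight of $h_i^j$ is zero unless the row of $i$ was selected in $I_j$ or its column in $B_j$. In either case, client $i$ has uploaded all the gradients in $h_i^j$.

## IV. Convergence Analysis

### A. Multiplying the Sampling Errors

Averaging $m$ independent flights ordinarily gives variance of order $1/m$. Crossing $m$ rows with $m$ columns gives $1/m^2$. Let $\mathcal F_t$ be generated by the selections before round $t$, so that $x^t$ is $\mathcal F_t$-measurable.

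**Lemma 1.** Let $\gamma=2$ for CrossTour-GD and $\gamma=\sqrt2$ for CrossTour-Acc. In every round,
$$\mathbb E\|g^t-\nabla f(x^t)\|^2\le\frac{\gamma+1}{\gamma-1}\sum_{j<J}\gamma^{-2j}\,\mathbb E\|h^j\|_N^2 .$$
For CrossTour-Acc, moreover, $\mathbb E[g^t\mid\mathcal F_t]=\nabla f(x^t)$.

*Proof.* Since $v^t=P^J+\sum_jh^j$, we have
$$\nabla f(x^t)-g^t=\sum_jZ_j,\qquad Z_j=\frac1N\sum_i\xi_{R(i)}^{I_j}\xi_{C(i)}^{B_j}h_i^j.$$
If $I_j=\{t\}$, the row factor has mean zero and is independent of $\mathcal F_t$ and the column selections. This proves the last claim.

Fix $j\le k$ and condition on $\mathcal F_{a_j}$, which determines $h^j$ and $h^k$. If $I$ contains no round before $a_j$, then for every $I'$,
$$\mathbb E[\xi_S^I\xi_{S'}^{I'}\mid\mathcal F_{a_j}]=\mathbf 1_{S=S'}(\sqrt N-1)\frac{|I\cap I'|}{|I||I'|}\le\mathbf 1_{S=S'}\frac{\sqrt N}{|I'|}.$$
Row and column selections are conditionally independent. A pair of clients $i,i'$ therefore contributes to $\mathbb E\langle Z_j,Z_k\rangle$ only if they share both their row and their column, which forces $i=i'$. As $|I_k||B_k|=\gamma^{2k}$,
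$$|\mathbb E\langle Z_j,Z_k\rangle|\le\gamma^{-2k}\,\mathbb E\big[\|h^j\|_N\|h^k\|_N\big]\le\frac{\gamma^{j-k}}2\,\mathbb E\big[\gamma^{-2j}\|h^j\|_N^2+\gamma^{-2k}\|h^k\|_N^2\big].$$
Sum over all pairs of levels, using $\sum_{l\in\mathbb Z}\gamma^{-|l|}=(\gamma+1)/(\gamma-1)$. ∎

The next lemma is a discrete square-function estimate in the spirit of [16]. It is the reason that $J$ levels cost only a constant.

**Lemma 2.** Let $(v^t)_{t\in\mathbb Z}$ be a sequence in a Hilbert space with finitely many nonzero increments $u_t=v^{t+1}-v^t$. Define
$$s_j^2=2^{-j}\sum_{a\in2^j\mathbb Z}\|v^a-2v^{a-2^j}+v^{a-2^{j+1}}\|^2.$$
Then $\sum_{j\ge0}s_j^2\le47\sum_t\|u_t\|^2$.

*Proof.* Norms of sequences are $\ell_2$ norms. Let $\mathsf A_j$ average a sequence over dyadic blocks of length $2^j$, and let $\partial$ be the first difference. Then $s_j=2^{j/2}\|\partial\mathsf A_ju\|$. Any sequence $q$ that is constant on these blocks satisfies $2^{j/2}\|\partial q\|\le2\|q\|$. With $q_j=\mathsf A_ju-\mathsf A_{j+1}u$, it follows that
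$$s_j\le2\|u\|,\qquad s_j\le2^{-1/2}s_{j+1}+2\|q_j\|.$$
Iterating gives $s_j\le2\sum_{l\ge0}2^{-l/2}\|q_{j+l}\|$. The $\mathsf A_j$ are nested orthogonal projections, so $\sum_j\|q_j\|^2\le\|u\|^2$. Minkowski's inequality now gives the constant $4/(1-2^{-1/2})^2<47$. ∎

### B. Assumptions

The non-convex class is defined by Assumption 1, and the strongly convex class by Assumption 2.

**Assumption 1 (Mean-Square Smoothness).** For all $x,y$, $\ \frac1N\sum_i\|\nabla f_i(x)-\nabla f_i(y)\|^2\le L^2\|x-y\|^2$.

**Assumption 2 (Strong Convexity).** Each $f_i$ is convex and $L$-smooth, $f$ is $\mu$-strongly convex, and $\kappa=L/\mu\ge2$.

Assumption 1 is weaker than the client-wise smoothness in [1]. We assume neither bounded gradients nor similar client data.

### C. Convergence Bounds

**Theorem 1.** Under Assumption 1, CrossTour-GD with $\eta=1/(120L)$ satisfies, for every crossing plan,
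$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x^t)\|^2\le\frac{240LF}{T}.$$

*Proof.* Fix $t$ and $j$. Put $V_k=v^{a_j-k2^j}$, $\ \sigma_k=V_k-2V_{k+1}+V_{k+2}$ and $\tau=(t-a_j)/2^j\in[0,2)$. Writing $a_{j+1}=a_j-c2^j$, we have
$$P^j=V_0+\tau(V_0-V_1),\qquad P^{j+1}=V_c+\tfrac{\tau+c}2(V_c-V_{c+2}).$$
Subtracting gives
$$h^j=\begin{cases}(\tau+1)\sigma_0+\frac{\tau+1}2\sigma_1,&c=1,\\[2pt](\tau+1)\sigma_0+(\tau+2)\sigma_1+\frac{\tau+2}2\sigma_2,&c=2.\end{cases}$$
Thus $\|h^j\|_N^2\le29\sum_{k=0}^2\|\sigma_k\|_N^2$.

For the analysis, freeze $v^t$ after time $T$. Each second difference at level $j$ occurs in at most $3\cdot2^j$ rounds, so $\sum_{t<T}4^{-j}\|h^j\|_N^2\le87s_j^2$. Lemmas 1 and 2 and Assumption 1 yield
$$\sum_{t<T}\mathbb E\|g^t-\nabla f(x^t)\|^2\le3\cdot87\cdot47\,L^2\sum_{t<T}\mathbb E\|x^{t+1}-x^t\|^2.\tag{4}$$
Since $f$ is $L$-smooth, the usual descent inequality (see [9]) gives
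$$f(x^{t+1})\le f(x^t)-\frac\eta2\|\nabla f(x^t)\|^2-\frac{1-\eta L}{2\eta}\|x^{t+1}-x^t\|^2+\frac\eta2\|g^t-\nabla f(x^t)\|^2.$$
Sum over $t$ and take expectations. By (4), the last two terms have a nonpositive total, because $\eta L+12267\,\eta^2L^2<1$. ∎

**Theorem 2.** Under Assumption 2, let $\theta=\sqrt{J/(150\kappa)}$ and $\eta=1/(150L\theta)$. Let $T$ be the least multiple of $n$ with $T\ge50\sqrt{J\kappa}$. For every crossing plan and every starting point $x^0$, a stage of CrossTour-Acc satisfies
$$\mathbb Ef(\bar x)-f^*\le\tfrac12\big(f(x^0)-f^*\big).$$

*Proof.* Let $x^*$ be the minimizer, let $\omega_t=f(x^t)-f^*$, and put
$$\Sigma=\sum_{t=1}^T\sum_{j\in\mathcal J_t}\mathbb E\|v^t-v^{t-2^j}\|_N^2.$$
Here $\|h^j\|_N^2\le2\|V_0-V_1\|_N^2+2\|V_1-V_2\|_N^2$, with $V_k$ as above. Each value of $a_j$ lasts at most $2^j$ rounds, and the constant in Lemma 1 is below 6. Hence $\sum_{t=0}^T\mathbb E\|g^t-\nabla f(x^t)\|^2\le24\Sigma$. Since $0\in\mathcal J_t$ for all $t$, it follows that
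$$\sum_{t=1}^T\mathbb E\|g^t-g^{t-1}\|^2\le3(24+24+1)\Sigma=147\Sigma.\tag{5}$$

Averaging the co-coercivity inequality for smooth convex functions over the clients gives
$$\langle\nabla f(x^t),x^s-x^t\rangle\le\omega_s-\omega_t-\tfrac1{2L}\|v^s-v^t\|_N^2.$$
By (3), $\theta(x^t-z^t)=\sum_{j\in\mathcal J_t}(x^{t-2^j}-x^t)$. Together with $\omega_t\le\langle\nabla f(x^t),x^t-x^*\rangle$, this yields
$$\theta\omega_t\le\theta\langle\nabla f(x^t),z^t-x^*\rangle+\sum_{j\in\mathcal J_t}\Big(\omega_{t-2^j}-\omega_t-\tfrac1{2L}\|v^t-v^{t-2^j}\|_N^2\Big).\tag{6}$$
As $z^t$ is $\mathcal F_t$-measurable, Lemma 1 lets us replace $\nabla f(x^t)$ by $g^t$ in expectation. Moreover,
$$\langle g^t,z^t-x^*\rangle=\frac{\|y^t-x^*\|^2-\|y^{t+1}-x^*\|^2}{2\eta}+\frac\eta2\|g^t-g^{t-1}\|^2-\frac\eta2\|g^{t-1}\|^2.$$
Now sum (6) over $t$. For each $j$, the gaps telescope to $\omega_0-\omega_T\le\omega_0$. Using (5) and $\|x^0-x^*\|^2\le2\omega_0/\mu$, we get
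$$\theta\sum_{t=1}^T\mathbb E\omega_t\le J\omega_0+\frac{\theta\omega_0}{\eta\mu}+\Big(\frac{147\theta\eta}2-\frac1{2L}\Big)\Sigma\le2J\omega_0.$$
Convexity finishes the proof, since $2J/(\theta T)\le2\sqrt{150}/50<1/2$. ∎

**Remark 1.** Output a uniformly random iterate in Theorem 1, or run $\lceil\log_2(4F/\epsilon)\rceil$ stages in Theorem 2. Markov's inequality, applied to the error and to (1), gives respectively
$$\mathcal T=O\Big(\Gamma\Big(\sqrt N+\frac{LF}{\epsilon^2}\Big)\Big),\qquad \mathcal T=O\Big(\Gamma\big(\sqrt N+\sqrt{\kappa\log N}\big)\log\frac{4F}\epsilon\Big).\tag{7}$$
A bound $Q$ exists by induction on the rounds. Indeed, $\|\nabla f(0)\|^2\le2LF$, and (2) involves only values of $\nabla f$ and differences of client gradients.

### D. Lower Bound

A set $A$ of clients *separates* $i$ and $j$ if it contains exactly one of them. With $A$ ranging over sets of size $1\le|A|\le N/2$, define the *cut-packing number*
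$$\Pi=\max\Big\{\sum_Ay_A\sqrt{|A|/N}\ :\ y\ge0,\ \sum_{A\text{ separates }i,j}y_A\le D_{ij}\ \text{ for all }i,j\Big\}.\tag{8}$$
The idea is that the cut around $A$ must be crossed about $\sqrt{|A|/N}$ times per round of progress. We split a chain function across a cut as in [17] and hide its coordinates as in [11], [18]. We then run chains across all the cuts at once.

A *chain* of length $m$ is a function $H(u)=\sum_{s=1}^mH_s(u_{s-1},u_s)$ on $\mathbb R^m$, with $u_0=1$ and a threshold $\delta>0$. Each *link* $H_s$ with $s\ge2$ vanishes when $|u_{s-1}|,|u_s|<\delta$. We use two chains.

- **Non-convex.** Carmon et al. [18, Sec. 4] construct, for each $m$, a chain with $\delta=1/2$ whose links are $L_0$-smooth for a universal constant $L_0$. It satisfies $H(0)-\inf H\le12m$, and $\|\nabla H(u)\|\ge1$ whenever $|u_m|<1$.
- **Convex.** Following the idea of [11], take $H_s=\frac12(|u_{s-1}-u_s|-2\delta)_+^2$. These links are convex and 2-smooth.

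An instance is built from finitely many chains. Each has scales $\lambda,\rho>0$ and coordinates $u_s=\langle b_s,x\rangle/\rho$. The vectors $b_s$ of all the chains together form a uniformly random orthonormal family. Link $s$ has a nonempty set $O_s$ of *owners*, each of which adds $(N/|O_s|)\lambda\rho^2H_s$ to its loss. Thus $f$ is the sum of $\lambda\rho^2H$ over the chains. In the convex case, every client also adds $\frac\mu2\|x\|^2$.

Each chain has a counter $\ell$, initially zero. When client $i$ is queried, we increase $\ell$ for as long as $i$ owns link $\ell+1$. The chain is *finished* when $\ell=m$.

**Lemma 3.** For any algorithm and sufficiently large $d$, with probability at least $3/4$ the output has $|u_m|<\delta$ in every unfinished chain.

*Proof.* Consider a modified run in which each answer omits all links beyond the updated counters. Stop it with output $0$ if it is about to violate the bound $Q$. Call $b_s$ revealed once its counter reaches $s$.

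In this run, the next query or output, and the indices to be revealed next, depend only on the seed and the vectors already revealed. Given the past, each unrevealed vector is therefore uniform on the unit sphere of a subspace of dimension at least $d-m_{\rm tot}$, where $m_{\rm tot}$ is the total chain length. By Chebyshev's inequality, its coordinate satisfies $|u_s|\ge\delta$ with probability at most $Q^2/(\rho^2\delta^2(d-m_{\rm tot}))$. For large $d$, a union bound shows that with probability at least $3/4$ this never happens.

On that event, the links beyond $\ell+1$ vanish near every query, and the queried client does not own link $\ell+1$. The modified run then coincides with the true one. ∎

In the non-convex and strongly convex cases, respectively, define
$$M=\frac{LF}{48L_0\epsilon^2},\qquad M=\frac{\sqrt\kappa}4\ln\frac F{\kappa\epsilon}.$$

**Theorem 3.** In both cases and for every distance matrix, if $M\ge4\sqrt N$, then $\mathcal T\ge\Pi M/4$.

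*Proof.* Assume $\Pi>0$, and let $y$ attain (8). For each $A$ with $y_A>0$, put $\alpha=|A|/N$ and $w_A=y_A\sqrt\alpha/\Pi$, so that $\sum_Aw_A=1$. Give $A$ a chain of length $m=\lfloor M\sqrt\alpha\rfloor$. Its odd links are owned by $A$, and its even links by the complement.

Finishing this chain requires at least $m-1\ge M\sqrt\alpha/2$ pairs of consecutive queries at clients separated by $A$. By the constraints in (8), the travel time is at least
$$\sum_{A\text{ finished}}y_A\frac{M\sqrt\alpha}2=\frac{\Pi M}2\sum_{A\text{ finished}}w_A.$$
With a budget below $\Pi M/4$, the unfinished chains thus have total weight above $1/2$. We now choose the scales so that the algorithm fails on the event of Lemma 3. Some fixed instance then makes it fail with probability at least $3/4$.

*Non-convex case.* Take $\lambda=L\sqrt\alpha/(2L_0)$ and $\lambda\rho=\epsilon\sqrt{2w_A}$. Links of equal parity use disjoint coordinates, so the squared mean-square smoothness constant of one chain is at most
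$$\lambda^2L_0^2\Big(\frac1\alpha+\frac1{1-\alpha}\Big)\le L^2.$$
The chains occupy orthogonal subspaces, so Assumption 1 holds. The initial gap is at most $\sum_A12m\lambda\rho^2\le\sum_Aw_AF=F$. At the output,
$$\|\nabla f\|^2\ge2\epsilon^2\sum_{A\text{ unfinished}}w_A>\epsilon^2.$$

*Strongly convex case.* Take $\lambda=L\alpha/4$ and $\lambda\rho^2=2w_AF$. Each client loss is $\mu$-strongly convex, with smoothness at most $\mu+L/2\le L$. Also $f\ge0$ and $f(0)\le F$.

The minimizer of $f$ minimizes $\lambda H(u)+\frac\mu2\|u\|^2$ in each chain. For $\delta=0$, the optimality equations give
$$u_s^*=\frac{\cosh(\beta(m+\frac12-s))}{\cosh(\beta(m+\frac12))},\qquad 2\cosh\beta=2+\frac\mu\lambda,\quad\beta>0 .$$
Hence $u_m^*\ge e^{-\beta m}$, and $\beta m\le m\sqrt{\mu/\lambda}\le2M/\sqrt\kappa$. As $\delta\to0$, the gradients converge uniformly, so the minimizers converge by strong convexity. Fix $\delta>0$ so small that, for the corresponding minimizer, $|u_m|<\delta$ implies $|u_m-u_m^*|\ge\frac12e^{-2M/\sqrt\kappa}$. At the output,
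$$f-f^*\ge\sum_{A\text{ unfinished}}\frac{\mu\rho^2}8e^{-4M/\sqrt\kappa}=\sum_{A\text{ unfinished}}\frac{w_A\epsilon}\alpha>\epsilon,$$
where the last step uses $\alpha\le1/2$. ∎

## V. Client Assignment and Route Design

### A. Problem Formulation

By (7), the design problem is to choose a crossing plan of small total length. By Theorem 3, the benchmark for its cost is $\Pi$. For clients at points $p_i\in\mathbb R^2$ and a hub $c$, define
$$N_c(r)=\#\{i:\|p_i-c\|>r\},\qquad\Lambda(c)=\int_0^\infty\sqrt{N_c(r)/N}\,dr\le\max_i\|p_i-c\|.$$

**Theorem 4.** Crossing plans with the following costs can be found in polynomial time.

1. In the Euclidean plane, $\Gamma\le304\Lambda(c)$ for any hub $c$. If $c$ is a coordinate-wise median of the clients, then $\Lambda(c)\le4\sqrt2\,\Pi$.
2. For a tree metric, $\Gamma\le24\Pi$.
3. For any metric, a randomized construction gives $\mathbb E\Gamma=O(\Pi\log N)$.

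### B. Routes in the Plane

We match the clients to a square grid by optimal transport. Such maps are gradients of convex functions [19] and therefore have bounded variation [20]. The following discrete form of this fact makes the rows and the columns short simultaneously.

**Lemma 4.** Any set of at most $k^2$ clients within distance $r$ of the hub has a crossing plan of total length at most $76kr$.

*Proof.* Put the hub at the origin, and add dummy clients there until there are $k^2$. Choose a bijection $z\mapsto p(z)$ from $\{1,\dots,k\}^2$ to the clients that maximizes $\sum_z\langle z,p(z)\rangle$. By duality for the assignment problem, there are prices $\psi_i$ such that, at each grid point $z$, the maximum in
$$\varphi(z)=\max_i\big(\langle z,p_i\rangle-\psi_i\big)$$
is attained at $p(z)$. Thus $\varphi$ is convex and $r$-Lipschitz on $\mathbb R^2$, and $p(z)$ is a subgradient at $z$.

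With $e_1,e_2$ the coordinate vectors, define
$$G(z)=\sum_{e\in\{\pm e_1,\pm e_2\}}\big(\varphi(z+3e)-\varphi(z)\big).$$
The function $\tilde\varphi(x)=\varphi(x)-\varphi(z)-\langle p(z),x-z\rangle$ is convex and nonnegative. Its values at the four points $z+3e$ sum to $G(z)$, so $\tilde\varphi\le G(z)$ on their convex hull. This hull contains the unit disc around any grid neighbor $z'$ of $z$, since $1+\sqrt2<3$. For every unit vector $u$,
$$\langle p(z')-p(z),u\rangle\le\tilde\varphi(z'+u)-\tilde\varphi(z')\le G(z).$$
Hence $\|p(z')-p(z)\|\le G(z)$.

Now $G$ is the sum of a horizontal and a vertical second difference. Along each of the $2k$ grid lines, the corresponding second differences telescope to six first differences, each of size at most $3r$. So $\sum_zG(z)\le36kr$.

Take the images of the grid lines as the rows and columns, visited in grid order. Charging each $z$ for its right and upper neighbors bounds the legs between clients by $72kr$. The legs to and from the hub add at most $4kr$. Skipping the dummies does not lengthen any tour. ∎

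*Proof of Theorem 4(1).* Sort the distances to $c$ as $r_1\ge\dots\ge r_N$. For each $l$ with $4^l\le N$, apply Lemma 4 with $k=2^{l+1}$ to the clients of rank in $[4^l,4^{l+1})$. The union of these plans is a crossing plan, and
$$\sum_S\Delta_S\le152\sum_l2^lr_{4^l}=152\int_0^\infty\sum_{l:\,4^l\le N_c(r)}2^l\,dr\le304\sqrt N\Lambda(c).$$

Now let $c$ be a coordinate-wise median. For $e\in\{\pm e_1,\pm e_2\}$ and $r>0$, the set $A_e(r)=\{i:\langle p_i-c,e\rangle>r\}$ has at most $N/2$ clients. It separates $i$ and $j$ for a set of $r$ of measure at most $D_{ij}$. For fixed $e$, weighting these sets by $dr$ is therefore feasible in (8), which gives $\int_0^\infty\sqrt{|A_e(r)|/N}\,dr\le\Pi$. Finally, $\sqrt{N_c(r)}\le\sum_e\sqrt{|A_e(r/\sqrt2)|}$. Integrating yields $\Lambda(c)\le4\sqrt2\,\Pi$. ∎

### C. Routes in Trees and General Metrics

*Proof of Theorem 4(2).* Root the tree at a centroid, so that each edge $e$ has $k_e\le N/2$ clients below it. Give that set of clients a weight equal to the edge length $\ell_e$. This is feasible in (8), so
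$$W:=\sum_e\ell_e\sqrt{k_e/N}\le\Pi.$$

Number the clients from $0$ in depth-first order, using $2J$ binary digits. The digits in even positions name the row, and those in odd positions name the column. Each tour leaves the root and visits its clients in depth-first order. It crosses $e$ twice if it has a client below $e$, and otherwise not at all.

Suppose $k_e\ge1$, and let $4^l$ be the least power of four that is at least $k_e$. The clients below $e$ have consecutive numbers, so they lie in at most two aligned blocks of size $4^l$. Each block meets at most $2^l$ rows and $2^l$ columns. At most $4\cdot2^l\le8\sqrt{k_e}$ tours therefore use $e$, and $\Gamma\le16W$.

Finally, move the hub to the client nearest the root. Its distance from the root is at most the mean distance $\sum_e\ell_ek_e/N\le W$. There are at most $2n\le4\sqrt N$ tours, so $\Gamma\le24W$. ∎

*Proof of Theorem 4(3).* Fakcharoenphol, Rao and Talwar [21] sample in polynomial time a tree metric $D'\ge D$ with $\mathbb ED'_{ij}\le C\log N\cdot D_{ij}$, where $C$ is universal. Apply the preceding construction to this tree. Its hub is a client, and its tours are no longer under $D$ than under $D'$, so $\Gamma\le24W$. The expected cut weights of the tree, divided by $C\log N$, are feasible for $D$ in (8). Hence $\mathbb EW\le C\Pi\log N$. ∎

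## VI. Results

### A. Optimal Training Time

Combining (7) with Theorems 3 and 4 gives the main result.

**Theorem 5.** Let the clients be placed arbitrarily in the Euclidean plane or on a tree, and let $M\ge4\sqrt N$. Under Assumption 1,
$$\boxed{\ \mathcal T=\Theta\Big(\Pi\,\frac{LF}{\epsilon^2}\Big).\ }$$
Under Assumption 2, if also $\kappa\ge N$ and $\epsilon\le F/\kappa^2$,
$$\Omega\Big(\Pi\sqrt\kappa\,\log\frac F\epsilon\Big)\le\mathcal T\le O\Big(\Pi\sqrt{\kappa\log N}\,\log\frac F\epsilon\Big).$$
All constants are universal. In the plane, $\Pi$ may be replaced by $\min_c\Lambda(c)$. For arbitrary metrics, the same bounds hold with an extra factor $O(\log N)$ in the upper bounds.

In the plane, the order of the optimal non-convex training time thus depends only on the clients' distances from a median point. For given $LF/\epsilon^2$ in this range, clients that fill a square are no harder to serve than two equal groups at opposite corners.

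### B. Comparison with Fleets and Fixed Routes

**Proposition 1.** Let $m=\lfloor M/4\rfloor\ge1$. The following bounds hold for both classes, even if every $f_i$ must be $L$-smooth.

1. If two sets of at least $N/4$ clients are at distance at least $r>0$ from each other, then any number of transporters needs time at least $r(m/2-1)$.
2. If all pairs of clients are at distance at least $r>0$, then $K\le N/4$ transporters on deterministic schedules fixed in advance need time at least $mrN/(2K)$.

*Proof.* Use a single chain of length $m$, with the scales of Theorem 3 for $\alpha=1/16$ and $w_A=1$. All owner sets will have size at least $N/4$. Splitting a client's links by parity bounds its smoothness by $8\lambda L_0=L$ in the non-convex case and by $\mu+16\lambda\le L$ in the convex case. As before, the algorithm fails on the event of Lemma 3 unless the chain is finished.

For (1), give the odd links to one set and the even links to the other. The remaining losses are known in advance. Divide time into half-open periods of length $r$. No answer obtained at one set can influence a query at the other within the same period. The run can therefore be simulated sequentially, handling in each period all queries to the first set and then all queries to the second. The counter rises at most twice per period, which gives the bound.

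For (2), order the queries by time and use periods of length $rN/(2K)$. At most $N/2+K\le3N/4$ clients are visited in a period. Give link $s$ to the clients that are not visited in period $s$. By induction, the counter stays below $s$ throughout period $s$, for every $s\le m$. ∎

**Impact of Fleet Size and Routes.** Consider a $\sqrt N\times\sqrt N$ grid in the unit square, with non-convex losses and $M\ge4\sqrt N$. One CrossTour transporter needs time $O(LF/\epsilon^2)$, and no fleet improves this by more than a constant factor. Fixed routes, including those of FedEx, need time $\Omega\big(\frac{\sqrt N}K\cdot\frac{LF}{\epsilon^2}\big)$ under any update rule.

**Impact of Dimension.** On a grid in the unit cube of $\mathbb R^3$, give each singleton a weight of half the grid spacing in (8). This yields $\Pi=\Omega(N^{1/6})$. A cost per round that is independent of $N$ is therefore possible for all placements only up to dimension two.

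## VII. Conclusion

We have determined, up to universal constants, the optimal non-convex training time of FL with one mobile transporter for every planar or tree placement at small $\epsilon$. The optimal design puts each client on two crossing tours and selects tours at random. The same routes support acceleration for strongly convex losses.

Our model charges for travel only and assumes exact local gradients, so it does not capture the sampling noise and computation time considered in [1]. The constants have not been optimized. Two gaps remain open: the factor $\sqrt{\log N}$ for strongly convex losses, and the factor $\log N$ for general metrics.
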